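# Minimax Generalization Laws for Through-the-Wall Radar Activity Recognition across Walls, Views, and Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A through-the-wall radar (TWR) activity recognizer is usually deployed with a wall, view, or antenna configuration that was absent from training. However, the existing upper bounds contain a shift penalty that no amount of data removes, and they do not say which part of the error is unavoidable. In this paper, the minimax excess target risk is determined for arbitrary known sensing channels and motion laws of bounded density. First, matching upper and lower bounds are proved for long recordings, with constants independent of the channels, the dimension, and the number of sources. Then, the risk is shown to follow a product of powers of the source sample sizes, and the optimal powers are characterized. Next, the law is solved for Gaussian scenes. The cross-wall exponent is the value of a linear program. With $K$ optimally placed training views at signal-to-noise ratio $S$, the irreducible cross-view error has order $K^{-1/4}\exp(-\frac K2\operatorname{arcosh}(1+1/S))$. Two synchronized receivers remove this error, whereas single-channel data cannot train an array. Finally, polynomial cross-wall convergence and exponential decay in $K$ are extended to nonlinear point-scatterer echoes.

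## I. Introduction

TWR human activity recognition (HAR) infers an activity from echoes that depend on the subject, the view, and the wall as well as on the motion. Gao [1] formulated this task as source-to-target learning. In the manner of [2], the target risk was bounded by the empirical source risk, a complexity term, an approximation term, and a physical shift term. The shift term is linear in the distance to the nearest training domain. Two problems were left open in [1]: a lower bound, and an extension to multiple-input multiple-output (MIMO) radar. Both belong to a larger question. Given labeled recordings from specified domains, how well can the best learner perform in another one?

Existing theory answers neighboring questions. Hanneke and Kpotufe [3] obtain minimax transfer rates in terms of an assumed transfer exponent. Dwork, Hu, and Shao [4] characterize how many randomly drawn domains are needed. Learning through a known corruption is treated for invertible finite kernels in [5], and for additive noise under smoothness assumptions in [6]. Dimension-free rates for estimating a probability through erasure and bit-flip channels are obtained in [7]. For one linear functional, the minimax risk is described by a modulus of continuity [8], [9]. The sample cost of invariance in coherent radio sensing is studied in [10]. To our knowledge, the minimax classification risk has not been determined for several arbitrary source channels and an arbitrary target channel.

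In this paper, each domain is treated as a noisy channel acting on a common latent motion and is summarized by one positive operator. Three contributions are made.

1. **Minimax Formula:** For long recordings, the optimal excess target risk is shown to be a Rayleigh quotient of tensor powers of these operators, up to constants and an elementary $N^{-1/2}$ term. The channels may be nonlinear and may have different numbers of antennas, so both open problems of [1] are answered within this model.
2. **Multi-Source Scaling Law:** The risk is at most a constant times $\prod_k(q/N_k)^{w_k/2}$, where $N_k$ is the size of source $k$ and $2^q$ is the number of hypotheses. The best admissible weights give the exact exponent once the number of frames is large compared with the logarithm of the sample size.
3. **Exact Physical Laws:** Closed forms are obtained for walls, for finitely many views, for views confined to a sector, and for arrays.

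Several tools are borrowed. The estimator uses the bias-variance duality of [8], [9]. Tensorization of conditional expectation operators goes back to [11], and their ordering underlies the less-noisy comparison of channels [12]. Geometric-mean inequalities for tensor powers are studied by Frenkel, Mosonyi, Vrana, and Weiner [13] in quantum hypothesis testing. The main new step is Lemma III-A.2, which turns an arbitrary tensor into a hard classification problem.

Section II formulates the problem, and Section III proves the results. Numerical values and limitations are given in Section IV, followed by the conclusion in Section V.

## II. Problem Formulation

### A. Motion and Observation Model

A recording has $L$ frames, with latent states $X=(X_1,\ldots,X_L)$ and activity label $A\in\{1,\ldots,C\}$, where $C\ge2$. A state may contain the positions, velocities, and reflectivities of all scatterers. All spaces are standard Borel, and logarithms are natural.

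Let $\mu$ be a known reference law for one state, and fix $B\ge1$. The law $P$ of $(X,A)$ is unknown and is common to all domains. It is only assumed that
$$P_X\le B\,\mu^{\otimes L}.\tag{1}$$
The dependence of the label on the motion is unrestricted.

A domain $\mathfrak d$ is a known Markov kernel from the state to an observation. Given $(X,A)$, it acts independently on the frames and produces $Y=(Y_1,\ldots,Y_L)$. For the echo model of [1] with whitened Gaussian noise,
$$Y_l=s_{\mathfrak d}(X_l)+Z_l,\qquad Z_l\sim\mathcal N(0,I),\tag{2}$$
where $s_{\mathfrak d}$ contains the morphology, the view geometry, and the wall response. A MIMO radar is described by stacking its channels. The form (2) is not needed in Subsections III-A and III-B.

### B. Risk Definitions

Source $k\in\{1,\ldots,K\}$ supplies $N_k\ge1$ labeled recordings. All recordings are independent, and $N=\sum_kN_k$. Let $\mathcal L_{\rm tar}(h)$ be the error probability of a classifier $h$ in the target domain. For an integer $q\ge1$, the minimax excess target risk is
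$$\mathcal E_L=\sup_{|\mathcal H|\le2^q}\ \inf_{\widehat h}\ \sup_P\Big(\mathbb E\,\mathcal L_{\rm tar}(\widehat h)-\min_{h\in\mathcal H}\mathcal L_{\rm tar}(h)\Big).$$
The learner $\widehat h$ may be randomized and may return a classifier outside $\mathcal H$. Write $n_k=N_k/q$ and $\mathcal E_\infty=\liminf_{L\to\infty}\mathcal E_L$.

### C. Information Operators

Let $\nu_{\mathfrak d}$ be the law of $Y_1$ when $X_1\sim\mu$. On the real space $L_0^2(\mu)$ of centered functions, define
$$(T_{\mathfrak d}f)(y)=\mathbb E_\mu[f(X_1)\mid Y_1=y],\qquad M_{\mathfrak d}=T_{\mathfrak d}^*T_{\mathfrak d}.$$
The adjoint is conditional expectation given the state, and $0\preceq M_{\mathfrak d}\preceq I$.

A *tensor of order $r$* is an element $x\in L_0^2(\mu)^{\otimes r}$, regarded as a function of $r$ frames. Bounded tensors are dense. The energy of $x$ that is visible in domain $\mathfrak d$ is
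$$Q_{\mathfrak d}(x)=\langle x,M_{\mathfrak d}^{\otimes r}x\rangle .$$
The central quantity is
$$\Delta_L^2=\sup_{1\le r\le L}\ \sup_{\|x\|=1}\ \frac{Q_{\rm tar}(x)}{1+\sum_kn_kQ_k(x)},\qquad \Delta=\sup_L\Delta_L,\tag{3}$$
where the inner supremum is over tensors of order $r$.

## III. Minimax Generalization Error under Structured Domain Shifts

### A. Unified Minimax Formula

The upper bound is attained by replacing the target loss with a corrected loss in each source domain.

**Lemma III-A.1.** *For every $L$,*
$$\mathcal E_L\le4\sqrt{BC}\,\Delta_L+\sqrt{C/N}.$$
*The same bound holds for any loss with values in $[0,1]$.*

*Proof.* Let $\mathbf T_{\mathfrak d}:L_0^2(\mu^{\otimes L})\to L_0^2(\nu_{\mathfrak d}^{\otimes L})$ be the conditional expectation for a whole recording. The space $L_0^2(\mu^{\otimes L})$ is the orthogonal sum of $L_0^2(\mu)^{\otimes U}$ over nonempty sets $U$ of frames. On each summand, $\mathbf T_{\mathfrak d}^*\mathbf T_{\mathfrak d}$ acts as $M_{\mathfrak d}^{\otimes|U|}$. Put
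$$\Omega=I+\sum_kn_k\mathbf T_k^*\mathbf T_k .$$
Then (3) gives $\|\Omega^{-1/2}\mathbf T_{\rm tar}^*\|\le\Delta_L$.

Write the loss of $h$ at label $a$ as $b_{h,a}+u_{h,a}(y)$, where $b_{h,a}\in[0,1]$ is its mean under $\nu_{\rm tar}^{\otimes L}$. Thus $\|u_{h,a}\|\le1/2$. Define
$$v_{h,a}=\Omega^{-1}\mathbf T_{\rm tar}^*u_{h,a},\qquad g_{k,h,a}=\mathbf T_kv_{h,a}.$$
With the indices $h,a$ omitted,
$$\mathbf T_{\rm tar}^*u=v+\sum_kn_k\mathbf T_k^*g_k,\qquad \|v\|^2+\sum_kn_k\|g_k\|^2=\langle v,\Omega v\rangle\le\frac{\Delta_L^2}{4}.\tag{4}$$
Let $\mathbb E_k$ denote expectation under $P$ in source $k$. The first identity yields
$$\mathcal L_{\rm tar}(h)=\mathbb E\,b_{h,A}+\mathbb E\,v_{h,A}(X)+\sum_kn_k\mathbb E_k\,g_{k,h,A}(Y).$$
Set $\sigma=\frac12\sqrt{BC}\,\Delta_L$. Summing the second relation in (4) over labels and using (1) gives
$$|\mathbb E\,v_{h,A}(X)|\le\sigma,\qquad \sum_kn_k\mathbb E_k\,g_{k,h,A}(Y)^2\le\sigma^2.$$

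Let $[\cdot]$ denote clipping to $[-\sigma,\sigma]$, and let $\widehat\pi$ be the empirical label distribution. The learner minimizes
$$\widehat{\mathcal L}(h)=\sum_a\widehat\pi_ab_{h,a}+U_h,\qquad U_h=\frac1q\sum_k\sum_{i=1}^{N_k}\big[g_{k,h,A_{ki}}(Y_{ki})\big]$$
over $\mathcal H$, where $(Y_{ki},A_{ki})$ is recording $i$ of source $k$. The error of the first sum, uniformly in $h$, has expectation at most $\frac12\sqrt{C/N}$. If $\sigma=0$, there is no other error.

Otherwise, $|g-[g]|\le g^2/(4\sigma)$ bounds the clipping bias by $\sigma/4$. The variable $qU_h/\sigma$ is a sum of independent terms in $[-1,1]$ whose second moments total at most $q$. Since $e^t\le1+t+t^2$ on $[-1,1]$,
$$\mathbb E\exp\big(\pm q(U_h-\mathbb EU_h)/\sigma\big)\le e^q.$$
Jensen's inequality then gives
$$\mathbb E\max_h|U_h-\mathbb EU_h|\le\frac\sigma q\big(q+\log2^{q+1}\big)\le2.4\,\sigma .$$
Therefore $\mathbb E\max_h|\widehat{\mathcal L}(h)-\mathcal L_{\rm tar}(h)|\le4\sigma+\frac12\sqrt{C/N}$. The excess risk is at most twice this quantity. ∎

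A tensor that nearly attains (3) may be concentrated on very rare motions, so it cannot be used directly as a label probability. The next lemma spreads it over many sets of frames with Gaussian coefficients and then applies a bounded nonlinearity.

**Lemma III-A.2.** *Let $f_1,\ldots,f_R$ be bounded unit tensors of orders $r_1,\ldots,r_R$, with $Q_{\rm tar}(f_i)>0$. Let $J$ be a positive integer with $J\sum_ir_i\le L$ and $J^R\ge q$. Define*
$$\delta=\frac{\max_i\|f_i\|_4^4}{J},\qquad \tau=(1+\delta)^{R/2},\qquad V_{\mathfrak d}=\prod_i\big(Q_{\mathfrak d}(f_i)^2+\delta\big)^{1/2},$$
$$s^2=\prod_iQ_{\rm tar}(f_i),\qquad \Gamma=V_{\rm tar}/s^2\ge1.$$
*Then*
$$\mathcal E_L\ge\frac{s}{800\,\Gamma^3\big(\tau+\sum_kn_kV_k\big)^{1/2}}.\tag{5}$$

*Proof.* **Step 1: Features.** Let $X\sim\mu^{\otimes L}$. Choose disjoint blocks $X^{ij}$, for $i\le R$ and $j\le J$, where $X^{ij}$ has $r_i$ frames. With $D=J^R$, define
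$$\Phi(X)=\bigotimes_{i=1}^RJ^{-1/2}\big(f_i(X^{ij})\big)_{j\le J}\in\mathbb R^D,\qquad \kappa(x,x')=\langle\Phi(x),\Phi(x')\rangle .$$
In domain $\mathfrak d$, let $X'$ be a conditionally independent copy of $X$ given $Y$. The products $f_i(X^{ij})f_i(X'^{ij})$ are independent, with means $Q_{\mathfrak d}(f_i)$ and second moments at most $\|f_i\|_4^4$. The same computation applies to $X'=X$, with means one. Hence
$$\mathbb E\,\kappa(X,X')^2\le V_{\mathfrak d}^2,\qquad \mathbb E\,\kappa(X,X)^2\le\tau^2.\tag{6}$$

In the target domain, put $\Psi(Y)=\mathbb E[\Phi(X)\mid Y]$. The blocks are independent and the $f_i$ are centered, so
$$\mathbb E\,\Psi\Psi^\top=(s^2/D)\,I.\tag{7}$$
Since $\|\Psi\|^2=\mathbb E[\kappa(X,X')\mid Y]$, (6) gives $\mathbb E\|\Psi\|^4\le V_{\rm tar}^2$. By Hölder's inequality,
$$\mathbb E\|\Psi\|\ge\frac{(\mathbb E\|\Psi\|^2)^{3/2}}{(\mathbb E\|\Psi\|^4)^{1/2}}\ge\frac s\Gamma.\tag{8}$$

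**Step 2: Activity laws.** Let $G$ be a standard Gaussian $q\times D$ matrix, and let $\varepsilon$ be independent of $G$ and uniform on $\{\pm1\}^q$. Put
$$b=\frac1{100\Gamma^2},\qquad \lambda=\frac b{(\tau+\sum_kn_kV_k)^{1/2}},\qquad F_\varepsilon(x)=\frac\lambda{\sqrt q}\,\varepsilon^\top G\Phi(x).$$
Use two labels, written $\pm1$, with $\mathbb E[A\mid X]=\frac12\sin F_\varepsilon(X)$. Condition (1) holds with $B=1$. Let $\eta_{\mathfrak d,\varepsilon}(Y)=\mathbb E[A\mid Y]$. The class $\mathcal H_G=\{\operatorname{sign}\eta_{{\rm tar},\varepsilon}\}_\varepsilon$ has at most $2^q$ members and contains the Bayes classifier for each $\varepsilon$.

**Step 3: Information in the sources.** For centered jointly Gaussian $U,V$,
$$\mathbb E\sin U\sin V=e^{-(\operatorname{Var}U+\operatorname{Var}V)/2}\sinh\operatorname{Cov}(U,V).$$
At fixed variances, this expression is $1$-Lipschitz over the admissible covariances.

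Over the draw of $G$, the process $F_\varepsilon$ has covariance $\lambda^2\kappa$. If $\varepsilon'$ differs from $\varepsilon$ in one coordinate, the cross-covariance of $F_\varepsilon$ and $F_{\varepsilon'}$ is $(1-2/q)\lambda^2\kappa$. Expanding the square through the pair $(X,X')$ therefore gives
$$\mathbb E(\eta_{k,\varepsilon}-\eta_{k,\varepsilon'})^2\le\frac{\lambda^2}q\,\mathbb E|\kappa(X,X')|\le\frac{\lambda^2V_k}q .$$

The law of $Y$ does not depend on $(G,\varepsilon)$. Two sign variables with means $\eta,\eta'\in[-\frac12,\frac12]$ have relative entropy at most $\frac43(\eta-\eta')^2$. The two laws of the whole training set thus have expected relative entropy at most $\frac43b^2$. By Pinsker's inequality, their expected total variation distance is at most $b$.

Let $\widehat\varepsilon=\mathbb E[\varepsilon\mid G,\text{data}]$. Given $G$, the mean of $|\widehat\varepsilon_j|$ is the total variation distance between the data laws conditioned on $\varepsilon_j=1$ and on $\varepsilon_j=-1$. Convexity of total variation, as in Assouad's method, and $|\widehat\varepsilon_j|\le1$ yield
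$$\mathbb E\|\widehat\varepsilon\|^2\le qb.\tag{9}$$

**Step 4: Linearization in the target.** Let $\psi(u)=\sin u-u$. Then
$$2\eta_{{\rm tar},\varepsilon}(Y)=\frac\lambda{\sqrt q}\,\varepsilon^\top G\Psi(Y)+e(Y),\qquad e(Y)=\mathbb E[\psi(F_\varepsilon(X))\mid Y].$$
Gebelein's inequality states that the correlation of functions of two jointly Gaussian variables is at most that of the variables, in absolute value. Since $\psi$ is odd and $|\psi(u)|\le u^2/2$,
$$|\mathbb E\,\psi(U)\psi(V)|\le|\operatorname{Cov}(U,V)|\sqrt{\operatorname{Var}U\operatorname{Var}V}.$$
The Cauchy–Schwarz inequality and (6) give $\mathbb Ee^2\le\lambda^4V_{\rm tar}\tau$. Consequently,
$$\mathbb E|e|\le\lambda sb\sqrt\Gamma.\tag{10}$$

**Step 5: Excess risk.** Predicting an unused label cannot help, so classifiers may be taken sign-valued. The risk of $h$ is $\frac12-\frac14\mathbb E[2\eta_{{\rm tar},\varepsilon}h]$. For the Bayes classifier, (8) and (10) give
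$$\mathbb E|2\eta_{{\rm tar},\varepsilon}|\ge\lambda s\big(\sqrt{2/\pi}\,\Gamma^{-1}-b\sqrt\Gamma\big).$$
The standard estimates $\mathbb E\|G\|\le\sqrt q+\sqrt D$ and $\operatorname{Var}\|G\|\le1$ imply $\mathbb E\|G\|^2\le5D$, because $q\le D$. The test observation is independent of $(G,\varepsilon,\text{data})$. For any learner, even one that knows $G$, (7), (9), and (10) give
$$\mathbb E[2\eta_{{\rm tar},\varepsilon}\widehat h]\le\frac{\lambda s}{\sqrt{qD}}\,\mathbb E\|G^\top\widehat\varepsilon\|+\mathbb E|e|\le\lambda s\big(\sqrt{5b}+b\sqrt\Gamma\big).$$
The average excess risk is therefore at least
$$\frac{\lambda s}4\Big(\frac{\sqrt{2/\pi}}\Gamma-\sqrt{5b}-2b\sqrt\Gamma\Big)\ge\frac{\lambda s}{8\Gamma}.$$
This applies in particular to the learner that is optimal for the uniform prior on $\varepsilon$, given $G$. Hence some fixed $G$ has this lower bound against every learner, which proves (5). ∎

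**Theorem III-A.1 (Minimax formula).** *For all source and target channels, all sample sizes, and all $q$,*
$$\frac1{800}\max\{\Delta,N^{-1/2}\}\ \le\ \mathcal E_\infty\ \le\ \sup_L\mathcal E_L\ \le\ 5\sqrt{BC}\,\max\{\Delta,N^{-1/2}\}.$$

*Proof.* The upper bound follows from Lemma III-A.1. If $\Delta>0$, apply Lemma III-A.2 with $R=1$ and a bounded tensor $f$ that nearly attains $\Delta$. As $J\to\infty$, one has $\Gamma\to1$, $\tau\to1$, and $V_k\to Q_k(f)$. Hence $\mathcal E_\infty\ge\Delta/800$.

For the other term, let $\mathcal H$ consist of two constant classifiers, and let $A$ be independent of $X$ with mean $\pm1/(4\sqrt N)$. The two data laws have relative entropy at most $1/3$, and hence total variation at most $1/2$. The two-point testing bound gives excess risk at least $1/(16\sqrt N)$. ∎

Unlimited unlabeled target data would not change the lower bound, because their law is the same throughout the construction.

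### B. Multi-Source Scaling Law

Let $\mathcal S=\{w\in[0,1]^K:\sum_kw_k\le1\}$. A vector $w\in\mathcal S$ is called *admissible* if
$$Q_{\rm tar}(x)\le\prod_kQ_k(x)^{w_k}\quad\text{for all unit tensors }x\text{ of all orders},\tag{11}$$
where $0^0=1$. The admissible set $\mathcal W$ is compact and convex, and it contains zero.

**Theorem III-B.1 (Scaling law).** *For every $L$ and every $w\in\mathcal W$,*
$$\mathcal E_L\le5\sqrt{BC}\prod_k(q/N_k)^{w_k/2}.\tag{12}$$
*Conversely, fix $B$, $C$, and the channels, with $M_{\rm tar}\ne0$. Let $n\to\infty$ with $n_k=n^{\zeta_k+o(1)}$, $\zeta_k\ge0$, $q\le n^{O(1)}$, and $L/\log n\to\infty$. Then*
$$\mathcal E_L=n^{-\gamma/2+o(1)},\qquad \gamma=\max_{w\in\mathcal W}\sum_kw_k\zeta_k .$$

*Proof.* For $w\in\mathcal S$, one has $1+\sum_kn_kQ_k\ge\prod_k(n_kQ_k)^{w_k}$ and $N\ge\prod_kn_k^{w_k}$. Thus (12) follows from (11) and Theorem III-A.1.

For the converse, let $\mathcal C_0$ consist of the real vectors $a=(a_0,\ldots,a_K)$ for which some bounded unit tensor $f$ satisfies
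$$Q_{\rm tar}(f)=e^{-a_0},\qquad Q_k(f)<e^{-a_k}\quad(1\le k\le K).$$
By density of bounded tensors, $w\in\mathcal S$ is admissible exactly when $a_0\ge\sum_kw_ka_k$ on $\mathcal C_0$.

Let $\mathcal C$ be the set of finite positive combinations of elements of $\mathcal C_0$, and put
$$\Xi(a,w)=a_0+\sum_kw_k(\zeta_k-a_k).$$
The infimum of $\Xi$ over $a\in\mathcal C$ equals $\sum_kw_k\zeta_k$ for $w\in\mathcal W$, and $-\infty$ otherwise. The function $\Xi$ is affine in each variable, both sets are convex, and $\mathcal S$ is compact. The minimax theorem therefore gives $\inf_{\mathcal C}\max_{\mathcal S}\Xi=\gamma$. For any $\epsilon>0$, there is thus a combination $a=\sum_ic_ia^{(i)}$, with $c_i>0$ and $a^{(i)}\in\mathcal C_0$, such that
$$a_0+\max\{0,\zeta_1-a_1,\ldots,\zeta_K-a_K\}<\gamma+\epsilon.\tag{13}$$

Apply Lemma III-A.2 to $\lceil c_i\log n\rceil$ copies of a tensor witnessing $a^{(i)}$, for every $i$. Both $R$ and the total order are $\Theta(\log n)$. One can therefore take $J\to\infty$, and then $J^R\ge q$ for large $n$. Since $\delta\to0$,
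$$s^2=n^{-a_0+o(1)},\qquad \tau=n^{o(1)},\qquad\Gamma=n^{o(1)},\qquad V_k\le n^{-a_k+o(1)}.$$
Equations (5) and (13) give $\mathcal E_L\ge n^{-(\gamma+\epsilon)/2+o(1)}$. ∎

A logarithmic requirement on $L$ cannot be avoided. If the state space is finite and $M_1$ is invertible, then $\Delta_L^2\le e^{O(L)}/n_1$, so the shift does not reduce the exponent when $L=o(\log n)$.

For commuting sources, admissibility is a single operator inequality. Related criteria appear in [13], and the proof is the pinching argument of [14].

**Lemma III-B.1.** *Suppose that $M_1,\ldots,M_K$ commute, while $M_{\rm tar}$ is arbitrary. Then $w\in\mathcal S$ is admissible if and only if $M_{\rm tar}\preceq\prod_kM_k^{w_k}$.*

*Proof.* The operator inequality passes to tensor powers. Jensen's inequality for the concave function $\prod_kt_k^{w_k}$ and the joint spectral measure then gives (11).

Conversely, round the spectrum of each $M_k$ up to positive multiples of $\epsilon$, obtaining $\widetilde M_k$. Let $\Pi=\prod_k\widetilde M_k^{w_k}$, and let $d$ be the number of joint eigenspaces of the $\widetilde M_k$. Their $r$th tensor powers have at most $(r+1)^d$ joint eigenspaces. On each of them, (11) gives $Q_{\rm tar}(x)\le\langle x,\Pi^{\otimes r}x\rangle$. Decomposing $z^{\otimes r}$ and applying the Cauchy–Schwarz inequality yields
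$$\langle z,M_{\rm tar}z\rangle^r\le(r+1)^d\langle z,\Pi z\rangle^r.$$
Take $r$th roots, let $r\to\infty$, and then let $\epsilon\to0$. ∎

**Corollary III-B.1.** *The exponent for one source $\mathfrak d$ with $\zeta_1=1$ and target $\mathfrak d'$ is*
$$\gamma(\mathfrak d\to\mathfrak d')=\max\{w\in[0,1]:M_{\mathfrak d'}\preceq M_{\mathfrak d}^w\}.$$
*Along the person, view, and wall path of [1], the exponents of the three steps satisfy $\gamma\ge\gamma_{\rm per}\gamma_{\rm view}\gamma_{\rm wall}$. For any family of sources, adding $qn^{\zeta_0}$ labeled target recordings changes the exponent from $\gamma$ to $\max\{\gamma,\zeta_0\}$.*

*Proof.* The first claim is Lemma III-B.1, and the second follows by composing (11). For the third, give the target weight $w_0$. If $w_0<1$, then $(w_0,w)$ is admissible exactly when $w/(1-w_0)\in\mathcal W$. The vector $(1,0)$ is always admissible. ∎

At fixed $q$, therefore, $N$ source recordings are worth $N^{\gamma+o(1)}$ target recordings.

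### C. Cross-Wall, Cross-View, and MIMO Laws

In this subsection, $\mu=\mathcal N(0,I_d)$ and $s_{\mathfrak d}(x)=H_{\mathfrak d}x$ in (2). Define the $d\times d$ matrix
$$m_{\mathfrak d}=I-(I+H_{\mathfrak d}^\top H_{\mathfrak d})^{-1}.$$

**Lemma III-C.1.** *The quantities $\Delta$ and $\mathcal W$ are unchanged when each $M_{\mathfrak d}$ is replaced by $m_{\mathfrak d}$.*

*Proof.* Two conditionally independent copies of $X_1$ given $Y_1$ are jointly Gaussian with cross-covariance $m_{\mathfrak d}$. Hence $M_{\mathfrak d}$ acts on the Hermite polynomials of degree $j$ as $m_{\mathfrak d}^{\otimes j}$ acts on symmetric tensors [15, Ch. 4]. It follows that $M_{\mathfrak d}^{\otimes r}$ is an orthogonal sum of restrictions of positive tensor powers of $m_{\mathfrak d}$. The summands do not depend on $\mathfrak d$, and one of them is $m_{\mathfrak d}^{\otimes r}$. Bounds on (3) pass to orthogonal sums by addition, and (11) passes to them by concavity. ∎

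*Walls.* Let the state consist of independent circular Gaussian amplitudes in finitely many sub-bands $\omega$, as in diffuse scattering. A wall multiplies each amplitude by its complex transmission factor. Let $S_{\mathfrak d}(\omega)>0$ be the resulting signal-to-noise ratio (SNR), and put
$$\chi_{\mathfrak d}(\omega)=\log\big(1+1/S_{\mathfrak d}(\omega)\big).$$

**Theorem III-C.1 (Walls).** *The admissible set is*
$$\mathcal W=\Big\{w\in\mathcal S:\ \sum_kw_k\chi_k(\omega)\le\chi_{\rm tar}(\omega)\ \text{for all }\omega\Big\}.$$
*For one source wall, $\gamma=\min\{1,\min_\omega\chi_{\rm tar}(\omega)/\chi_1(\omega)\}$.*

*Proof.* The matrices $m_{\mathfrak d}$ are diagonal with entries $e^{-\chi_{\mathfrak d}(\omega)}$. Apply Lemmas III-C.1 and III-B.1. ∎

Walls can complement each other. If $\chi_1=(1,3)$, $\chi_2=(3,1)$, and $\chi_{\rm tar}=(2,2)$, either source alone gives rate $N^{-1/3+o(1)}$. With equal sample sizes, the two together give $N^{-1/2}$.

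*Views.* Let the state be a horizontal velocity in $\mathbb R^2$. View $\beta$ measures its radial component at SNR $S>0$, so that $H_\beta=\sqrt S\,u_\beta^\top$ with $u_\beta=(\cos\beta,\sin\beta)^\top$. With $\rho=S/(1+S)$, one has $m_\beta=\rho u_\beta u_\beta^\top$ and
$$Q_\beta(x)=\rho^rp_x(\beta)^2,\qquad p_x(\beta)=\langle x,u_\beta^{\otimes r}\rangle .$$
The next two theorems are stated for $\Delta$. Theorem III-A.1 converts them into statements about the risk.

**Theorem III-C.2 (Number of views).** *Let $\theta=\operatorname{arcosh}(1+1/S)$. There are constants $c_1,c_2>0$, depending only on $S$, with the following properties.*

*(i) For any $K$ source views, some target view has $\Delta^2\ge c_1K^{-1/2}e^{-\theta K}$ at all sample sizes.*

*(ii) For $\beta_k=\pi k/K$ and $N_k=N/K$, every target view has $\Delta^2\le c_2K^{-1/2}e^{-\theta K}+Kq/N$.*

*Proof.* Let $\Sigma_r$ be a sum of $r$ independent fair signs. After complexification, $u_\beta=(e^{\mathrm i\beta}e_++e^{-\mathrm i\beta}e_-)/\sqrt2$ for an orthonormal pair $e_\pm$. Thus
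$$u_\beta^{\otimes r}=\sum_j\mathbb P(\Sigma_r=j)^{1/2}e^{\mathrm ij\beta}e_j\tag{14}$$
with orthonormal vectors $e_j$. Let $\mathbb P_\theta$ give each sign mean $\tanh\theta$. Since $\rho\cosh\theta=1$,
$$\rho^r\,\mathbb P(\Sigma_r=j)=e^{-\theta j}\,\mathbb P_\theta(\Sigma_r=j).\tag{15}$$

(i) Let $r$ be the smallest integer with $r\ge K/\tanh\theta$ and $r\equiv K\pmod2$. By (14), the average of $u_\beta^{\otimes r}(u_\beta^{\otimes r})^\top$ over $\beta$ has at least $K+1$ eigenvalues that are at least $\mathbb P(\Sigma_r=K)$. Let $\Pi$ project onto the orthogonal complement of the $K$ tensors $u_{\beta_k}^{\otimes r}$. Some $\beta$ then satisfies $\|\Pi u_\beta^{\otimes r}\|^2\ge\mathbb P(\Sigma_r=K)$.

The unit tensor $x$ in the direction of $\Pi u_\beta^{\otimes r}$ has $Q_k(x)=0$ for every $k$. By (15), $Q_\beta(x)\ge e^{-\theta K}\mathbb P_\theta(\Sigma_r=K)$. Since $K$ is within $2$ of the mean of $\Sigma_r$ under $\mathbb P_\theta$, the local binomial estimate bounds this probability below by $c_1K^{-1/2}$.

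(ii) Fix $r$ and the target $\beta$. Exactly $K$ integers $j\in(-K,K]$ have the parity of $r$, and the matrix $(K^{-1/2}e^{\mathrm ij\beta_k})_{j,k}$ is unitary. There are thus coefficients $z_k$ with $\sum_k|z_k|^2=1$ and $\sum_kz_ke^{\mathrm ij\beta_k}=e^{\mathrm ij\beta}$ for these $j$. By $2K$-periodicity in $j$, this sum has modulus one for every $j$ of the same parity. Therefore
$$E^2:=\rho^r\Big\|u_\beta^{\otimes r}-\sum_kz_ku_{\beta_k}^{\otimes r}\Big\|^2\le8\sum_{j\ge K}e^{-\theta j}\,\mathbb P_\theta(\Sigma_r=j).$$
The sum vanishes if $r<K$. Otherwise each probability is $O_S(K^{-1/2})$, so $E^2\le c_2K^{-1/2}e^{-\theta K}$. For unit $x$,
$$Q_\beta(x)\le\Big(E+\sqrt{\textstyle\sum_kQ_k(x)}\Big)^2\le\Big(E^2+\frac{Kq}N\Big)\Big(1+\sum_kn_kQ_k(x)\Big).\qquad∎$$

With unlimited data, $(2/\theta+o(1))\log(1/\epsilon)$ views are therefore necessary and sufficient for excess risk $\epsilon$ at every view. A bound that is linear in the coverage radius asks for order $1/\epsilon$ views.

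A radar outside a building often has access to only a sector of directions. The views outside that sector can still be learned, at a slower rate.

**Theorem III-C.3 (Limited sector).** *Let $0<\alpha\le\pi/3$, $n=N/q\ge2$, and*
$$\gamma_\alpha=\frac{\log(1+1/S)}{\log(1+1/S)+2\log\cot(\alpha/2)}.$$

*(i) For any source views in $[-\alpha,\alpha]$ and any allocation of the $N$ samples, the target $\beta=\pi/2$ has*
$$\Delta^2\ge\frac{\rho\,n^{-\gamma_\alpha}}{4(\log n+3)}.$$

*(ii) If $K\ge2\log n$, $N_k=N/K$, and $\beta_k=\arcsin\big(\sin\alpha\cos\frac{(2k-1)\pi}{2K}\big)$, then every target has $\Delta^2\le10\,n^{-\gamma_\alpha}$.*

*Proof.* Put $\Lambda=\cot(\alpha/2)\ge\sqrt3$, so that $\log(\Lambda^2/\rho)>1$. The Chebyshev polynomials satisfy $|\mathrm{Ch}_j(t)|\le\Lambda^j$ for $|t|\le1/\sin\alpha$, and $\mathrm{Ch}_j(1/\sin\alpha)\ge\Lambda^j/2$.

(i) Let $x$ be the real symmetric tensor of the homogeneous polynomial
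$$p(z)=\frac{(z_2+\sqrt\varpi)^r+(z_2-\sqrt\varpi)^r}{2\sin^r\alpha},\qquad \varpi=z_2^2\cos^2\alpha-z_1^2\sin^2\alpha .$$
Then $p_x(\beta)=\mathrm{Ch}_r(\sin\beta/\sin\alpha)$, which has modulus at most one on the sector.

For a unit vector $z\in\mathbb C^2$, put $t=|z_2|$ and $a=\cos\alpha\ge\frac12$. Then $|\varpi|\le a^2t^2+(1-a^2)(1-t^2)$, and
$$(1+a-t)^2-a^2t^2-(1-a^2)(1-t^2)=2(1-t)(1+a)\big(a-t(1-a)\big)\ge0 .$$
Thus $t+\sqrt{|\varpi|}\le1+a$, and $|p(z)|\le\Lambda^r$. For a symmetric tensor, $\|x\|^2$ is $r+1$ times the mean of $|p|^2$ on the complex unit sphere. Consequently,
$$\Delta^2\ge\frac{\rho^r\Lambda^{2r}/4}{(r+1)\Lambda^{2r}+n\rho^r}.$$
Take $r=\lceil\log n/\log(\Lambda^2/\rho)\rceil$. Then $n\rho^r\le\Lambda^{2r}$, $\rho^r\ge\rho n^{-\gamma_\alpha}$, and $r\le\log n+1$, which proves the claim.

(ii) Let $x$ be a unit tensor of order $r$. If $2r\ge K$, then $Q_{\rm tar}(x)\le\rho^{\log n}\le n^{-\gamma_\alpha}$.

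Suppose that $2r<K$. The function $p_x(\beta)^2+p_x(-\beta)^2$ is a polynomial of degree at most $2r$ in $\sin\beta/\sin\alpha$. By discrete orthogonality and the symmetry of the nodes, its Chebyshev coefficients are at most $\frac4K\sum_kp_x(\beta_k)^2$ in modulus. Summing the geometric series gives
$$p_x(\beta)^2\le10\Lambda^{2r}\,\frac1K\sum_kp_x(\beta_k)^2.$$
The quotient in (3) is therefore at most
$$\min\{\rho^r,10\Lambda^{2r}/n\}\le\rho^{r(1-\gamma_\alpha)}(10\Lambda^{2r}/n)^{\gamma_\alpha}=(10/n)^{\gamma_\alpha}.\qquad∎$$

*Arrays.* Consider two receivers at angles $\pm\phi$, where $0<\phi<\pi/2$. They observe the same motion with independent noise, each at SNR $S$. Then
$$m_{\rm arr}=\operatorname{diag}(\rho_1,\rho_2),\qquad \rho_1=\frac{2S\cos^2\phi}{1+2S\cos^2\phi},\qquad\rho_2=\frac{2S\sin^2\phi}{1+2S\sin^2\phi}.$$

**Theorem III-C.4 (MIMO).** *(i) The exponent from the array to a single view $\beta$ is the largest $w\in[0,1]$ with*
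$$\rho_1^{-w}\cos^2\beta+\rho_2^{-w}\sin^2\beta\le1+1/S.$$
*It is always positive, and it equals one for $\phi=\pi/4$.*

*(ii) If the array is the target and all sources are single views, then $\mathcal E_\infty\ge\sqrt{\rho_1\rho_2}/800$. This holds for any number of sources, at any angles, SNRs, and sample sizes.*

*Proof.* (i) The inequality $\rho u_\beta u_\beta^\top\preceq m_{\rm arr}^w$ is equivalent to $\rho\,u_\beta^\top m_{\rm arr}^{-w}u_\beta\le1$. The latter is strict at $w=0$. For $\phi=\pi/4$, one has $m_{\rm arr}=\rho I$.

(ii) In the standard basis, take $x=(e_1\otimes e_2-e_2\otimes e_1)/\sqrt2$. Then $Q_{\mathfrak d}(x)=\det m_{\mathfrak d}$, which is zero for every source and $\rho_1\rho_2$ for the target. ∎

The tensor in (ii) is the cross product of the velocities in two frames. It records the direction of turning, which is invisible from every single view.

### D. Nonlinear Point-Scatterer Echoes

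The Gaussian assumption on the state is now removed. In the frequency domain, the far-field echo of [1] has coordinates of the form
$$H_{\rm w}(\omega)\sum_m\varrho_m\exp\big(2\mathrm i\omega\,u_\beta^\top r_m/c\big),\tag{16}$$
with bounded reflectivities $\varrho_m$ and positions $r_m$. Real and imaginary parts are treated as separate coordinates.

**Theorem III-D.1.** *Consider (2) with an arbitrary $\mu$ and bounded finite-dimensional echoes.*

*(i) If $s_{\rm tar}=Hs_1$ for a matrix $H$, then $\gamma(1\to{\rm tar})>0$.*

*(ii) Suppose that $s_\beta(x)$ is entire and $2\pi$-periodic in $\beta$, and bounded on every horizontal strip uniformly in $x$. Suppose also that the law of $s_\beta(X_1)$ under $\mu$ is the same for all real $\beta$. Then the views $\beta_k=2\pi k/K$, with $N_k=N/K$, give*
$$\Delta^2\le c_3e^{-c_4K}+Kq/N$$
*for every target view. The constants $c_3,c_4>0$ depend only on $\mu$ and the echo map.*

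For (16), part (i) covers a change of wall whenever the source wall has no null at a sampled frequency. Part (ii) applies when $\mu$ is rotation invariant and the wall response is fixed.

*Proof.* Let $\varphi$ be the noise density. Bounded shifts of $\varphi$ dominate a common positive function, of mass $\epsilon_0>0$. Each channel is therefore a degraded erasure channel, and data processing gives $\|M_{\mathfrak d}\|\le1-\epsilon_0$. Below, $c$ denotes changing constants, and $\nu_{\mathfrak d}$ also denotes the output density.

(i) For a unit $f\in L_0^2(\mu)$, let $F(\xi)=\mathbb E[f(X_1)e^{\mathrm i\xi^\top s_1(X_1)}]$. Testing $T_1f$ against $e^{\mathrm i\xi^\top Y_1}$ shows that
$$|F(\xi)|\le\min\{1,\ Q_1(f)^{1/2}e^{\|\xi\|^2/2}\}.$$
The function $g=(T_{\rm tar}f)\nu_{\rm tar}$ has Fourier transform $F(H^\top\xi)e^{-\|\xi\|^2/2}$. With $a=1/(1+2\|H\|^2)$, its modulus is at most $Q_1(f)^{a/2}e^{-\|\xi\|^2/4}$. Hence $\|g\|_\infty\le cQ_1(f)^{a/2}$.

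Boundedness of the echo also gives $|g(y)|\le\varphi(y)e^{c\|y\|}$ and $\nu_{\rm tar}(y)\ge\varphi(y)e^{-c\|y\|-c}$. It follows that
$$Q_{\rm tar}(f)=\int\frac{g^2}{\nu_{\rm tar}}\le\|g\|_\infty^{1/2}\int\frac{|g|^{3/2}}{\nu_{\rm tar}}\le c\,Q_1(f)^{a/4}.$$
In particular, $T_{\rm tar}$ vanishes on the kernel of $M_1$. Let $f_j$ be the component of $f$ in the spectral band $(2^{-j-1},2^{-j}]$ of $M_1$. Then
$$\|T_{\rm tar}f\|\le c\sum_{j\ge0}2^{-ja/8}\|f_j\|\le c\Big(\sum_{j\ge0}2^{-ja/8}\|f_j\|^2\Big)^{1/2}.$$
Thus $M_{\rm tar}\preceq cM_1^{a/8}$. For $0<t\le1$, operator monotonicity of the $t$th power gives
$$M_{\rm tar}\preceq(1-\epsilon_0)^{1-t}M_{\rm tar}^t\preceq(1-\epsilon_0)^{1-t}c^tM_1^{ta/8}.$$
The scalar factor is below one for small $t$, so Corollary III-B.1 applies.

(ii) All views have the same output density $\nu$. The operator $T_\beta$ has integral kernel $\varphi(y-s_\beta(x))/\nu(y)$. This kernel is entire in $\beta$, and on each strip it is bounded by $ce^{c\|y\|}\in L^2(\nu)$. Hence $\beta\mapsto T_\beta$ is an entire periodic operator-valued function. Its norm is below one on the real axis, and therefore at most one on some strip $|\operatorname{Im}\beta|\le c_4$.

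For a unit tensor $x$ of any order $r$, the $j$th Fourier coefficient of $\beta\mapsto T_\beta^{\otimes r}x$ thus has norm at most $e^{-c_4|j|}$. Interpolate the frequencies $-K/2<j\le K/2$ as in Theorem III-C.2. This gives coefficients with $\sum_k|z_k|^2=1$ and
$$\Big\|T_\beta^{\otimes r}x-\sum_kz_kT_{\beta_k}^{\otimes r}x\Big\|\le2\sum_{|j|\ge K/2}e^{-c_4|j|}.$$
The last Cauchy–Schwarz step in the proof of Theorem III-C.2 completes the argument. ∎

## IV. Numerical Values and Discussions

### A. Values of the Exact Laws

Table I evaluates the formulas of Subsection III-C. No experiments are reported.

**Table I. Values of the exact laws.**

| Quantity | $S=1$ | $S=10$ | $S=100$ |
|---|---|---|---|
| Wall exponent $\gamma$, source SNR $S$ and target SNR $2S$ | 0.585 | 0.512 | 0.501 |
| Views per tenfold reduction of the error, $2\log(10)/\theta$ | 3.5 | 10.4 | 32.6 |
| Sector exponent $\gamma_\alpha$ for $\alpha=60^\circ$ | 0.387 | 0.080 | 0.009 |

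At high SNR, an additional 3 dB of loss in the training wall roughly squares the worst-case value of $N/q$ that is required. Transfer in the opposite direction keeps the rate $N^{-1/2}$. A wall without spectral nulls can only slow convergence, whereas a finite set of single-channel views leaves an irreducible error. This agrees qualitatively with [1], where cross-view transfer was the hardest task.

### B. Discussions

The scope of the results is limited in three ways.

1. The upper bounds require known channels, a common law of motion and label, and condition (1). The bound of [1] needs none of these. A subject whose activities follow a different latent law is not covered. The lower bounds remain valid for learners with less knowledge and for any larger family of laws.
2. The upper bounds hold for every $L$. This includes $L=1$, where the frame is the whole recording and $\mu$ may have arbitrary temporal dependence. The lower bounds need many frames, as quantified by Lemma III-A.2. They concern the worst labeling and the worst hypothesis class of a given size, and a particular set of activities may be easier.
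3. The bounded networks of [1] are covered by rescaling their loss to $[0,1]$ and taking a uniform $1/N$-net of the loss class. For $p$ parameters and fixed norm bounds, this gives $q=O(p\log N)$ and adds $1/N$ to the risk. The matching lower bound is for classification error, and the computational cost of the corrected losses is not addressed.

## V. Conclusion

The minimax excess risk of learning across known sensing channels has been determined up to constants for long recordings, together with its exact exponent in the source sample sizes. This supplies a lower bound and a MIMO extension for the generalization theory of TWR HAR. For Gaussian scenes, the cost of a wall, the number of training views, the cost of a limited sector, and the benefit of synchronized receivers have been obtained explicitly. Polynomial cross-wall convergence and exponential decay in the number of views have also been proved for nonlinear echoes.

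## References

[1] W. Gao, "Generalization theory for through-the-wall radar human activity recognition," arXiv:2607.08144, 2026.

[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan, "A theory of learning from different domains," *Mach. Learn.*, vol. 79, 2010.

[3] S. Hanneke and S. Kpotufe, "On the value of target data in transfer learning," in *Proc. NeurIPS*, 2019.

[4] C. Dwork, L. Hu, and H. Shao, "How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension," arXiv:2506.16704, 2025.

[5] B. van Rooyen and R. C. Williamson, "A theory of learning with corrupted labels," *J. Mach. Learn. Res.*, vol. 18, 2018.

[6] S. Loustau and C. Marteau, "Minimax fast rates for discriminant analysis with errors in variables," *Bernoulli*, vol. 21, 2015.

[7] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Proc. COLT*, 2017.

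[8] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, 1994.

[9] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[10] S. Zheng, "Speckle, looks, and coherent nuisance: The sample complexity of learning from coherent wireless measurements," arXiv:2612.29951, 2026.

[11] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[12] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[13] P. E. Frenkel, M. Mosonyi, P. Vrana, and M. Weiner, "Error bounds for composite quantum hypothesis testing and a new characterization of the weighted Kubo-Ando geometric means," arXiv:2503.13379, 2025.

[14] M. Hayashi, "Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing," *J. Phys. A*, vol. 35, 2002.

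[15] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
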